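# The Error Floor of User-Level Private Mean Estimation Under Sample Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the release of a sample mean under user-level $\varepsilon$-differential privacy when the number of users $L$ is fixed and each user contributes more and more i.i.d. samples from $[0,U]$. This is the "sample scaling" regime in which Rameshwar et al. compared algorithms for traffic data by their mean absolute error. We determine how small this error can become. For $\varepsilon\le2$ and any numbers of contributions, the minimax error over all mechanisms converges to a floor which, for large $\varepsilon L$, equals
$$
\Big(1+O\Big(\tfrac{\ln \varepsilon L}{\varepsilon L}\Big)\Big)\,\kappa U\sqrt{\frac{L\tanh(\varepsilon/2)}{8}}\;e^{-\varepsilon L/2},\qquad 
\kappa=\min_{v>0}\Big\{v+\frac{e^{-v^2}}{\sqrt\pi\,\operatorname{erf}(v)}\Big\}\approx1.20 .
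$$
The floor is attained by a new algorithm that asymptotically needs at most a quarter of the users required by the algorithm recommended for this regime. We also show that no mechanism is order-optimal for both absolute and squared error. Finally, when the means of $d\ge2$ locations are released together, the floor is $Ue^{-\varepsilon L/(d+1)}$ up to absolute constants.

## I. Introduction

Published averages can leak information about the individuals behind them. Differential privacy (DP) [1] limits the leakage about any one record. In a traffic dataset a single vehicle supplies many records, and the appropriate guarantee is user-level DP [2], which protects all of them at once.

Rameshwar et al. [3] designed user-level DP algorithms that release the mean speed of the buses in one hexagon and timeslot (HAT) of a city, and evaluated them by mean absolute error (MAE). In their *sample scaling* experiment, the buses are kept fixed and each bus's number of samples is multiplied by $\lambda$. They show that the sensitivity of their algorithm LEVY, adapted from [2], falls like $\lambda^{-1/2}$, and they recommend it when users have many samples. In this paper, we ask for the smallest MAE that *any* mechanism can reach in this experiment, and for a mechanism that reaches it.

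It is known that the answer is positive. Settling a conjecture from [4], Levy et al. [2] showed that the risk in their learning problems is $\Omega(e^{-\varepsilon L})$, however many samples the $L$ users hold. Bounds on the number of users with unspecified constants, which place the floor at $e^{-\Theta(\varepsilon L)}$, follow from [2], [5]; see [6] for the local model. Unequal contributions are treated in [7] for random data and in [8] for worst-case data.

The best bounds that we can extract from earlier work are as follows. A packing argument [9] gives $\Omega(e^{-\varepsilon L/2})$. The smooth sensitivity of the median [10], combined with the noise distribution of Hladík and Tětek [11] at smoothness $\varepsilon-1/L$, gives $O(Le^{-\varepsilon L/2})$.

We show that neither bound is tight. The floor has order $\sqrt{\varepsilon L}\,e^{-\varepsilon L/2}$, and we find its leading constant. This determines the number of users needed for a small target error to within one user. The lower bound adds up hypothesis-testing constraints over all distance scales. For the upper bound, the difficulty is to extend a mechanism from datasets on which all users agree to all datasets. The general extension theorem of [12] doubles $\varepsilon$, which would halve the exponent. Our extension leaves $\varepsilon$ unchanged.

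Next, we give a simpler algorithm with a non-asymptotic guarantee on every dataset. It is order-optimal for squared error and loses a factor $\sqrt{\varepsilon L}$ in MAE, and we prove that this loss is unavoidable. We also find the floor for the joint release of several HATs, a setting proposed for future work in [3].

Section II formulates the problem, and Section III describes our algorithms. Section IV states the results and compares them with LEVY. Section V proves the lower bounds, Section VI gives the matching algorithm, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. Throughout, $L\ge3$ and $0<\varepsilon\le2$, which covers the experiments in [3]. We set
$$
t=\varepsilon L,\quad p=\frac1{1+e^\varepsilon},\quad \theta=1-2p=\tanh\frac\varepsilon2,\quad \sigma=\sqrt{\frac{L\theta}8}\,e^{-t/2},\quad \zeta=\frac{\ln t}t .
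$$
Note that $1-p=e^\varepsilon p$, $p>0.119$ and $\varepsilon/3\le\theta\le\varepsilon/2$. In particular, $\sigma^2=\Theta(te^{-t})$. Implied constants are absolute, and asymptotic estimates in $t$ are asserted for $t$ larger than an absolute constant. For a function $g$ on $[0,1]$, let $V_g(x)=\int_0^1|x-y|\,g(y)\,dy$.

### B. Problem Formulation

We rescale so that $U=1$. User $\ell\in[L]$ contributes $\lambda m_\ell$ samples in $[0,1]$, where the positive integers $\lambda,m_1,\dots,m_L$ are public. Let $m_\star=\min_\ell m_\ell$. For a dataset $\mathcal D$, let $f(\mathcal D)$ be the mean of all its samples. The minimax error under sample scaling is
$$
E_\lambda=\inf_M\sup_P\ \mathbb E\,|M(\mathcal D)-f(\mathcal D)| ,
$$
where $M$ ranges over user-level $\varepsilon$-DP mechanisms and the samples are i.i.d. from a distribution $P$ on $[0,1]$.

The *spread* of $\mathcal D$ is the difference between its largest and smallest user means. By Hoeffding's lemma, each user mean is sub-Gaussian with variance proxy $1/(4\lambda m_\star)$. The expected spread is therefore at most
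$$
\omega_\lambda:=\sqrt{\frac{2\ln L}{\lambda m_\star}} .
$$

To model $d$ HATs served by the same users, we take samples in $[0,1]^d$ and let $|\cdot|$ be the maximum norm. We allow general $d$ in Sections III-A, III-C and IV-C. Elsewhere $d=1$.

### C. User-Level Differential Privacy

Two datasets are *neighbours* if they differ only in the values of one user's samples.

**Definition II.1.** A mechanism $M$ is user-level $\varepsilon$-DP if $\Pr[M(\mathcal D)\in A]\le e^\varepsilon\Pr[M(\mathcal D')\in A]$ for all neighbours $\mathcal D,\mathcal D'$ and all measurable $A$.

Projecting the output onto $[0,1]^d$ preserves privacy and cannot increase the error, so we do this whenever convenient.

We need the tight form of group privacy (see, e.g., [13], [14]). For $u\in[0,1]$, let
$$
T(u)=\min\{e^\varepsilon u,\ 1-e^{-\varepsilon}(1-u)\},\qquad \phi_k(u)=1-T^k(u),
$$
where $T^k$ is the $k$-fold iterate. The map $T$ is increasing and concave, with its only breakpoint at $p$. Hence $\phi_k$ is decreasing and convex.

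Applying Definition II.1 to an event and to its complement shows that changing one user can raise a probability $u$ to at most $T(u)$. Thus the output distributions $Q,Q'$ on *any* two datasets satisfy
$$
Q(A^c)\ \ge\ \phi_L\big(Q'(A)\big).\tag{1}
$$

**Lemma II.1.**

(a) We have $u\phi_k(u)\le e^{-\varepsilon k}$ for all $u\in[0,1]$, and $u\phi_k(u)\ge p^2e^{-\varepsilon k}$ for $pe^{-\varepsilon k}\le u\le\frac12$.

(b) If $\ln u=-t/2+O(\ln t)$, then $\int_0^u\phi_L=2\sigma^2(1+O(\zeta))$.

*Proof.* Let $u_j=(1-p)e^{-\varepsilon j}$. Then $u_1=p$ and $T(u_{j+1})=u_j$ for $j\ge0$. Hence $\phi_k$ is affine on each $[u_{j+1},u_j]$, and $\phi_k(u_j)=pe^{-\varepsilon(k-j)}$ for $0\le j\le k+1$.

On $[u_{j+1},u_j]$ with $0\le j\le k$, the product $u\phi_k(u)$ lies between $u_{j+1}\phi_k(u_j)=p^2e^{-\varepsilon k}$ and $u_j\phi_k(u_{j+1})=(1-p)^2e^{-\varepsilon k}$. Below $u_{k+1}$ we have $u\le e^{-\varepsilon k}$, and above $u_0$ we have $\phi_k(u)\le e^{-\varepsilon k}$. This proves (a).

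For $0\le j\le L$, the area under $\phi_L$ on $[u_{j+1},u_j]$ is
$$
\theta e^{-\varepsilon j}\cdot\tfrac12\,p(1+e^\varepsilon)e^{-\varepsilon(L-j)}=\tfrac12\theta e^{-t},
$$
which does not depend on $j$. The area on $[0,u_{L+1}]$ is at most $e^{-t}$. The number of these intervals below $u$ is $(t+\ln u+O(1))/\varepsilon=\frac L2(1+O(\zeta))$. Since $\frac14L\theta e^{-t}=2\sigma^2$, (b) follows. ∎

## III. Algorithms

We present two algorithms, CAP and CONSENSUS. Each takes one point $x_\ell$ from each user, so it suffices to check privacy under the change of one point. We first explain which inputs matter under sample scaling.

### A. Rounding the User Means

Call an input *unanimous at $x$* if $x_1=\dots=x_L=x$. Write $Q_x$ and $\mathbb E_x$ for the distribution and expectation of the output $Y$ on this input. Define
$$
E_\infty=\inf\ \sup_{x\in[0,1]^d}\mathbb E_x|Y-x| ,
$$
where the infimum is over mechanisms that are $\varepsilon$-DP on *all* inputs of $L$ points. The next lemma, which uses the standard device of a randomly shifted grid, shows that $E_\infty=\lim_\lambda E_\lambda$. We call $E_\infty$ the *floor*. It does not depend on $m_1,\dots,m_L$.

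**Lemma III.1.** For every $\lambda$, we have $E_\infty\le E_\lambda\le E_\infty+2\sqrt{d\,\omega_\lambda}$.

*Proof.* A mechanism on datasets gives a mechanism on points if user $\ell$ is assigned $\lambda m_\ell$ copies of $x_\ell$. Unanimous inputs then correspond to point masses $P$. This gives the first inequality.

For the second, take a cubic grid of side $\Delta$ with a uniformly random offset. Replace each user mean by the lowest corner of its cell, projected onto $[0,1]^d$. Then run a mechanism that nearly attains $E_\infty$.

Except with probability at most $d\omega_\lambda/\Delta$, all user means lie in one cell. That cell also contains $f(\mathcal D)$, so the input is unanimous at a point within $\Delta$ of $f(\mathcal D)$. The error is always at most $1$. Hence $E_\lambda\le E_\infty+\Delta+d\omega_\lambda/\Delta$, and we take $\Delta=\sqrt{d\omega_\lambda}$. ∎

### B. CAP

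This algorithm uses the user means without rounding. Sort them as $x_{(1)}\le\dots\le x_{(L)}$, and let $n=\lceil L/2\rceil$. For $i\in[n]$, define
$$
I_i=[x_{(i)},x_{(L+1-i)}],\qquad \psi_i(y)=\frac{e^{-\varepsilon(n-i)}}{\operatorname{dist}(y,I_i)^2},
$$
with $\psi_i=\infty$ on $I_i$. Let $\psi=\min_{i<n}\psi_i$. CAP outputs a sample from the density
$$
q=\min\{h,\psi\}\quad\text{on }[0,1],
$$
where $h$ is the least number for which $q$ integrates to $1$. Such an $h$ exists because every $I_i$ contains $z:=x_{(n)}$, so that $\psi$ is not integrable near $z$.

The inverse-square tails are modelled on the Cauchy noise of [10]. The exponential mechanism [15] normalizes by division, which costs a factor of two in $\varepsilon$. Normalizing by a cap avoids that cost.

**Theorem III.1.** CAP is user-level $\varepsilon$-DP. On every dataset its output satisfies
$$
\mathbb E\operatorname{dist}(Y,I_1)\le(1+t)e^{\varepsilon-t/2},\qquad \mathbb E\operatorname{dist}(Y,I_1)^2\le4e^{\varepsilon-t/2}.
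$$

*Proof.* For $\gamma\in(0,1]$, put $y_\gamma=z+\gamma(y-z)$. The distance to $I_i$ is convex and vanishes at $z$, so
$$
\psi_i(y_\gamma)\ge\gamma^{-2}\psi_i(y),\qquad i\in[n].\tag{2}
$$
In particular, $q\ge q(y)$ on the segment from $z$ to $y$. Therefore $q(y)\le|y-z|^{-1}\le|y-z|^{-2}\le\psi_n(y)$. It follows that $q=\min\{h,\bar\psi\}$, where $\bar\psi=\min_{i\le n}\psi_i$.

Let primes refer to a neighbouring input. For $i<n$ we have $I_{i+1}\subseteq I_i'$, and hence $\psi_i'\ge e^{-\varepsilon}\psi_{i+1}$. So $\psi'\ge e^{-\varepsilon}\bar\psi$. Take $\gamma=e^{-\varepsilon}$. The map $y\mapsto y_\gamma$ sends $[0,1]$ into itself, so (2) gives
$$
\int_0^1\min\{e^\varepsilon h,\psi'\}\ \ge\ \gamma\int_0^1\min\{e^\varepsilon h,\ e^{-\varepsilon}\bar\psi(y_\gamma)\}\,dy\ \ge\ \int_0^1\min\{h,\bar\psi\}=1 .
$$
Thus $h'\le e^\varepsilon h$, and by symmetry $h'\ge e^{-\varepsilon}h$. We conclude that $q'=\min\{h',\psi'\}\ge e^{-\varepsilon}q$, which proves privacy.

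Let $\beta=e^{-\varepsilon(n-1)}\le e^{\varepsilon-t/2}$. Since $q\le\psi_1$, we have $\Pr[\operatorname{dist}(Y,I_1)>r]\le2\beta/r$. The first moment is therefore at most $\beta+\int_\beta^1(2\beta/r)\,dr\le(1+t)\beta$. The second is at most $\int_0^12r\,(2\beta/r)\,dr=4\beta$. ∎

### C. CONSENSUS

This algorithm has two parameters: a probability distribution $G$ with a density on $\mathbb R^d$, and a *background weight* $b$. We require
$$
e^{-t/2}\le b\le\frac19,\qquad \delta:=\frac{2te^{-t}}{b^2\ln(1/(2b))}\le\frac1{20}.\tag{3}
$$
Let $k$ be the least integer with $be^{\varepsilon k}\ge(1+\delta)p$, and put
$$
s=be^{\varepsilon k},\qquad H=be^{\varepsilon(L-k)},\qquad \rho=\frac{1-s}{H-s}.
$$
Then $k\ge1$ and $0.119<s<(1+\delta)(1-p)<0.925$. Also $H=b^2e^t/s>1>s$, so $L>2k$. We have $\rho\le1/H\le e^{-t}/b^2$ and $\varepsilon(k+1)=\ln(se^\varepsilon/b)\ge\ln(1/(2b))$. Therefore
$$
\rho\le\frac{\rho L}{k+1}\le\frac\delta2.\tag{4}
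$$

Let $R_x(y)=G(\{y':|y'-x|\le|y-x|\})$. If $Y\sim G$, then $R_x(Y)$ is uniform on $[0,1]$. Define
$$
F(u)=\min\{Hu,\ 1-s(1-u)\}.
$$
This is a distribution function on $[0,1]$, with slope $H$ below $\rho$ and slope $s$ above $\rho$.

Let $c_x$ be the number of users whose point equals $x$. CONSENSUS outputs a sample from a density $q$ with respect to $G$, chosen as follows.

1. *If $c_x\le L-k$ for all $x$,* set
$$
a(y)=\max\Big\{s,\ \max_{x:\,R_x(y)\le\rho}be^{\varepsilon c_x}\Big\},\qquad q=\max\{a,w\},
$$
where the level $w\ge s$ is chosen so that $\int q\,dG=1$.
2. *If $c_x=L-k+j$ for some $x$ and $j\ge1$,* set $q(y)=(T^j\circ F)'(R_x(y))$. This $x$ is unique because $L>2k$.

Rule 2 is the operator that Gu et al. [14] use to propagate a given boundary distribution optimally. What has to be supplied is a private mechanism that joins the boundary distributions of all the different values $x$. Rule 1 does this, raising the density near every candidate at the full rate $e^\varepsilon$ per user.

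**Theorem III.2.** Under (3), CONSENSUS is well defined and $\varepsilon$-DP. Let the input be unanimous at $x$, let $r\ge0$, and let $u=G(\{y:|y-x|\le r\})$. Then
$$
Q_x(|Y-x|>r)\le\phi_L(bu)+15b .
$$
If $u\ge\delta$, then $Q_x(|Y-x|>r)=b(1-u)$.

*Proof.* Consider an input that falls under Rule 1, and call $x$ *heavy* if $c_x>k$. We have $\sum_x(c_x-k)_+\le L-2k$. With one heavy value this follows from $c_x\le L-k$, and with two or more it follows from $\sum_xc_x=L$. Since $c\mapsto e^{\varepsilon c}-1$ is superadditive on $[0,\infty)$,
$$
\int a\,dG\le s+\rho s\sum_x\big(e^{\varepsilon(c_x-k)_+}-1\big)\le s+\rho(H-s)=1 .
$$
Hence a level $w\ge s$ exists.

Let $S$ be the set of $y$ with $R_x(y)>\rho$ for every heavy $x$. There are at most $L/(k+1)$ heavy values, so $G(S)\ge1-\delta/2$ by (4). On $S$ we have $a=s$ and $q=w$. Thus $w$ is unique, and the output distribution $Q$ satisfies
$$
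Q(S)\ge(1+\delta)(1-\delta/2)\,p\ge p .
$$

Now take a neighbour that also falls under Rule 1. Each count changes by at most one, so $e^{-\varepsilon}a\le a'\le e^\varepsilon a$. Suppose that $w'>e^\varepsilon w$. Then $q'>e^\varepsilon q$ on $S$ and $q'\ge e^{-\varepsilon}q$ elsewhere. Integrating gives
$$
1>e^\varepsilon Q(S)+e^{-\varepsilon}(1-Q(S))\ge e^\varepsilon p+e^{-\varepsilon}(1-p)=1,
$$
a contradiction. So $w'\le e^\varepsilon w$, and $q'\le e^\varepsilon q$.

If some $c_x$ equals $L-k$, then $x$ is the only heavy value. In that case $a=F'\circ R_x$ almost everywhere, and $a$ already integrates to $1$. So Rule 1 agrees with the formula of Rule 2 at $j=0$.

Consequently, if either of two neighbours falls under Rule 2, both densities are given by that formula, with the same $x$ and with values of $j$ that differ by at most one. Since $T'\in\{e^{\varepsilon},e^{-\varepsilon}\}$, the chain rule bounds their ratio by $e^\varepsilon$ almost everywhere. This proves privacy.

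On a unanimous input $j=k$, so $Q_x(|Y-x|>r)=\phi_k(F(u))$. We bound this on three ranges.

- If $u\le\rho$, then $F(u)=e^{\varepsilon(L-k)}bu\ge T^{L-k}(bu)$. Hence $\phi_k(F(u))\le\phi_L(bu)$.
- If $u\ge\rho$, then $F(u)\ge1-s$. Lemma II.1(a) gives $\phi_k(F(u))\le b/(s(1-s))\le15b$.
- If $u\ge\delta$, then $u\ge\rho$ and $1-F(u)=s(1-u)\le1-p$. Every iterate of $T$ then uses its second branch, so $\phi_k(F(u))=e^{-\varepsilon k}s(1-u)=b(1-u)$. ∎

## IV. Results

### A. The Floor for One HAT

Let $\Phi(v)=\int_0^ve^{-z^2}dz$, and define
$$
\eta(v)=\frac{e^{-v^2}}{2\Phi(v)},\qquad \kappa=\min_{v>0}\{v+\eta(v)\}.
$$
Numerically, the minimum is attained near $v=0.78$, and $\kappa\approx1.20$. The following is our main result.

**Theorem IV.1.** For all $m_1,\dots,m_L$,
$$
\lim_{\lambda\to\infty}E_\lambda=E_\infty=(1+O(\zeta))\,\kappa\sigma .
$$

The limit is Lemma III.1. The lower and upper bounds on $E_\infty$ are Theorems V.1 and VI.1.

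The factor $\sqrt t$ in $\sigma$ has an informal explanation. Suppose a mechanism leaves density $\nu$ at locations far from the data. This costs about $\nu$ in MAE. If all users move to such a location, then by (1) the mechanism misses it by more than $r$ with probability at least about $e^{-t}/(\nu r)$. Integrating over $e^{-t/2}\le r\le1$ costs about $te^{-t}/\nu$. The two costs balance at $\nu\approx\sqrt t\,e^{-t/2}$.

**Corollary IV.1.** Fix $\varepsilon$. As $\alpha\to0$, the least number of users for which $E_\infty\le\alpha$ is
$$
\left\lceil\frac1\varepsilon\Big(2\ln\frac1\alpha+\ln\ln\frac1\alpha+\ln\frac{\kappa^2\theta}{4\varepsilon}\Big)+o(1)\right\rceil .
$$

*Proof.* The floor is positive for each $L$ (Theorem IV.2 below), so the required $L$ tends to infinity. By Theorem IV.1, the condition $E_\infty\le\alpha$ reads $\varepsilon L\ge2\ln(1/\alpha)+\ln(\kappa^2\theta L/8)+o(1)$. Its least solution satisfies $L\sim2\ln(1/\alpha)/\varepsilon$. Substituting this in the logarithm gives the claim. ∎

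### B. Finite Scaling and Comparison with LEVY

Since $f(\mathcal D)\in I_1$, Theorem III.1 bounds the MAE of CAP on any dataset, i.i.d. or not, by its spread plus $(1+t)e^{\varepsilon-t/2}$. In particular,
$$
E_\lambda\le\omega_\lambda+(1+t)e^{\varepsilon-t/2}.
$$
So CAP is within a factor $O(\sqrt t)$ of the floor once $\lambda m_\star\ge e^t\ln L$.

We recall how LEVY [3] works. It packs the users into $K\le L$ arrays, called pseudo-users, and splits $[0,1]$ into $B$ equal bins. It selects a bin with probability proportional to $e^{-\varepsilon c/4}$, where $c$ is the larger of the numbers of array means in bins to its left and to its right. It projects the array means onto the union of that bin and the adjacent bins, and averages them. Finally, it adds Laplace noise whose scale is $2/(\varepsilon K)$ times the length of that union. The prescribed $B$ grows like $\sqrt\lambda$.

**Proposition IV.1.** On the all-zero dataset, the MAE of LEVY is $\Omega(t^{-1/2}e^{-t/8})$ for every choice of $B$ and $K$. With the prescribed $B$, it tends to $1/2$ as $\lambda\to\infty$.

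*Proof.* The first bin has $c=0$, and every other bin has $c=K$. If bin $i$ is selected, the projected mean is $(i-2)_+/B$. For $B\ge2$ its expectation is
$$
\frac{B-2}{2B}\cdot\frac{(B-1)e^{-\varepsilon K/4}}{1+(B-1)e^{-\varepsilon K/4}}.\tag{5}
$$
As $B\to\infty$, this tends to $1/2$ and the noise vanishes, which proves the second claim.

The noise is symmetric. So the MAE is at least (5), and also at least the mean absolute noise, which is at least $2/(Bt)$. For $B\le2$ the noise bound suffices. For $B\ge3$, (5) is $\Omega(\min\{1,Be^{-t/4}\})$. Either this is $\Omega(1)$, or the geometric mean of the two bounds gives the first claim. ∎

The second claim is consistent with [2], whose guarantees require $L$ to grow logarithmically with the number of samples. The first shows that, even when retuned, LEVY needs $(8-o(1))\ln(1/\alpha)/\varepsilon$ users to reach error $\alpha$. This is four times the number in Corollary IV.1.

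*Remark.* Pooling users raises the floor. A mechanism that is $\varepsilon$-DP with respect to each of $K$ arrays satisfies (1) with $K$ in place of $L$. The lower bound of Theorem IV.1 then holds with $K$ in place of $L$, which is larger by a factor of about $\sqrt{K/L}\,e^{\varepsilon(L-K)/2}$.

### C. The Floor for Several HATs

Dividing the privacy budget among $d$ HATs leaves a floor of $\Omega(e^{-t/(2d)})$. A joint release nearly doubles this exponent when $d$ is large, and the factor $\sqrt t$ disappears.

**Theorem IV.2.** For all $d\ge1$ and all $t$, we have $E_\infty\ge\frac1{10}e^{-t/(d+1)}$. If $d\ge2$ and $t\ge6(d+1)$, then $E_\infty\le17e^{-t/(d+1)}$.

For $t<6(d+1)$, the trivial bound $E_\infty\le1$ already matches the lower bound up to a constant.

*Proof.* The lower bound is a standard packing argument [9]. Suppose a mechanism has error at most $E\in(0,1/8]$ on unanimous inputs. Choose at least $(10E)^{-d}$ points of $[\frac12,1]^d$ at mutual distances at least $5E$. The balls of radius $2E$ around them are disjoint and lie at distance at least $1/4$ from $0$.

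By Markov's inequality, the ball around $x$ has $Q_x$-probability at least $1/2$. It therefore has $Q_0$-probability at least $e^{-t}/2$. Hence $E\ge\frac18e^{-t}(10E)^{-d}$, which gives the claim.

For the upper bound, run CONSENSUS with $G$ uniform on $[0,1]^d$ and $b=e^{-t/(d+1)}$. Condition (3) holds, since $b\le e^{-6}$ and $\delta\le4(d+1)e^{-6(d-1)}\le1/20$. A ball of radius $r\le1$ centred in the cube has $G$-measure at least $r^d$. By Theorem III.2, Lemma II.1(a) and the identity $e^{-t}=b^{d+1}$,
$$
\mathbb E_x|Y-x|\le\int_0^1\min\{1,(b/r)^d\}\,dr+15b\le17b. \qquad∎
$$

## V. On Minimax Error Bounds for Arbitrary Mechanisms

We now prove the lower bound in Theorem IV.1. We first construct two functions: the shape $g$ of the best background density, and an asymptotically least favourable prior $\pi$.

**Lemma V.1.** There are smooth positive functions $g,\pi$ on $[0,1]$, with $\int\pi=1$, such that
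$$
V_g+\frac1g\equiv\kappa,\qquad \pi=g^2V_\pi,\qquad \int_0^1gV_\pi=\frac\kappa2 .
$$

*Proof.* Let $v_0$ attain the minimum that defines $\kappa$, and put $\eta_0=\eta(v_0)$. Since $\eta'=-2\eta(v+\eta)$, stationarity gives $2\eta_0\kappa=1$.

Define $v:[0,1]\to[-v_0,v_0]$ by $\Phi(v(x))=(2x-1)\Phi(v_0)$, and let $g=v'=2\Phi(v_0)e^{v^2}$. Then $g$ is symmetric about $1/2$, $(1/g)'=-2v$, and $V_g'=\int_0^xg-\int_x^1g=2v$. So $V_g+1/g$ is constant. Its value at $x=1$ is $v_0+\eta_0=\kappa$.

Next, let $W=\eta_0\big(1/g+(2x-1)v\big)$, which is positive and symmetric about $1/2$. Differentiating gives $W'=\eta_0(2x-1)g$ and $W''=2g^2W$. Set $\pi=g^2W$. Then $\int\pi=W'(1)=1$.

The functions $V_\pi$ and $W$ are both symmetric and have the same second derivative. Moreover, $V_\pi(1)=\frac12=\eta_0\kappa=W(1)$. Hence $V_\pi=W$. Finally, by Fubini's theorem,
$$
\kappa=\int\pi V_g+\int\frac\pi g=2\int gV_\pi. \qquad∎
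$$

Fix an $\varepsilon$-DP mechanism with outputs in $[0,1]$. Let $u_*=\sigma\zeta$, and define
$$
J=\int_0^{u_*}\big(\phi_L(u)-\phi_L(u_*)\big)\,du,\qquad \Lambda(z)=\frac{\phi_L(|z|)-\phi_L(u_*)}{2J}\ \ \text{for }|z|\le u_*,
$$
with $\Lambda(z)=0$ otherwise. Then $\Lambda$ is a probability density that is non-increasing in $|z|$. By Lemma II.1, $J=2\sigma^2(1+O(\zeta))$.

The next lemma says that a mechanism can be accurate at $x$ only if it puts mass near $x$ on every other unanimous input.

**Lemma V.2.** For all $x,x'\in[0,1]$ and $\nu>0$,
$$
\mathbb E_x\min\Big\{|Y-x|,\frac{u_*}{2\nu}\Big\}\ \ge\ \frac J\nu\Big(1-\mathbb E_{x'}\Lambda\big(2\nu(Y-x)\big)\Big).
$$

*Proof.* Let $A_u=\{y:2\nu|y-x|\le u\}$. By (1) and the convexity of $\phi_L$, for almost every $u\in(0,u_*)$,
$$
Q_x(A_u^c)\ge\phi_L(u)-u\phi_L'(u)+\phi_L'(u)\,Q_{x'}(A_u).
$$
Integrate over $(0,u_*)$. The left side gives $2\nu\,\mathbb E_x\min\{|Y-x|,u_*/(2\nu)\}$. By integration by parts, the first two terms on the right give $2J+u_*\phi_L(u_*)\ge2J$. By Fubini's theorem, the last term gives $-2J\,\mathbb E_{x'}\Lambda(2\nu(Y-x))$. ∎

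**Theorem V.1.** Every $\varepsilon$-DP mechanism satisfies
$$
\int_0^1\pi(x)\,\mathbb E_x|Y-x|\,dx\ge(1-O(\zeta))\,\kappa\sigma .
$$
Hence $E_\lambda\ge E_\infty\ge(1-O(\zeta))\kappa\sigma$ for every $\lambda$.

*Proof.* Put $\tilde\sigma=\sqrt{J/2}=\sigma(1+O(\zeta))$ and $\nu(x)=\tilde\sigma g(x)$. Let $r_0=\max_xu_*/(2\nu(x))=O(\zeta)$, and define
$$
N(x)=\mathbb E_x\min\{|Y-x|,r_0\},\qquad \Lambda_x(y)=2\nu(x)\,\Lambda\big(2\nu(x)(y-x)\big).
$$
Apply Lemma V.2 with $\nu=\nu(x)$ and multiply by $g(x)^2$. This yields
$$
g(x)^2N(x)+\mathbb E_{x'}\Lambda_x(Y)\ \ge\ 2\tilde\sigma g(x).\tag{6}
$$

The kernel $\Lambda_x(y)$ vanishes unless $|x-y|\le r_0$. In that range $\nu(x)/\nu(y)\in[1-\xi,1+\xi]$, with $\xi=O(\zeta)$. By the monotonicity of $\Lambda$, for every $y\in[0,1]$,
$$
\int_0^1\Lambda_x(y)\,dx\le\int_{\mathbb R}2(1+\xi)\nu(y)\,\Lambda\big(2(1-\xi)\nu(y)(y-x)\big)\,dx=\frac{1+\xi}{1-\xi}.\tag{7}
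$$

Multiply (6) by $(|x-x'|-2r_0)_+\,\pi(x')$ and integrate over $x,x'\in[0,1]$. The integral of this weight over $x'$ lies between $V_\pi(x)-2r_0$ and $V_\pi(x)$. We bound the three resulting terms.

- The first term on the left is at most $\int g^2V_\pi N=\int\pi N$.
- If $\Lambda_x(Y)>0$, then $|x-x'|-2r_0\le|Y-x'|-r_0$. By (7), the second term is therefore at most $(1+O(\zeta))\int\pi(x')\,\mathbb E_{x'}(|Y-x'|-r_0)_+\,dx'$.
- The right side is at least $2\tilde\sigma\int g\,(V_\pi-2r_0)=\tilde\sigma(\kappa-O(\zeta))$.

Since $\min\{z,r_0\}+(z-r_0)_+=z$, the theorem follows. ∎

*Remark.* The bound does not rely on degenerate data. Its proof uses only (1), which by convexity also holds for mixtures of datasets. So we may take $Q_x$ to be the output distribution on i.i.d. Bernoulli$(x)$ samples. As $\mathbb E|f(\mathcal D)-x|\to0$ uniformly in $x$, the same lower bound on the limiting error holds for Bernoulli data.

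Lemma V.2 also shows that the choice of error metric matters. Let $\mathsf{MAE}=\sup_x\mathbb E_x|Y-x|$ and $\mathsf{MSE}=\sup_x\mathbb E_x(Y-x)^2$.

**Theorem V.2.** Every $\varepsilon$-DP mechanism satisfies
$$
\mathsf{MSE}\ge\frac p4\,e^{-t/2}\qquad\text{and}\qquad \mathsf{MAE}\cdot\mathsf{MSE}\ge(1-O(\zeta))\,\frac{\sigma^2}{32}.
$$

*Proof.* If $Q_0(Y>\frac12)\le pe^{-t/2}$, then (1) and Lemma II.1(a) give $Q_1(Y\le\frac12)\ge pe^{-t/2}$. So one of these two probabilities is at least $pe^{-t/2}$, which proves the first inequality.

Now take $x'=0$ and $\nu=32\,\mathsf{MSE}$ in Lemma V.2. Since $u_*=o(e^{-t/2})$, the first inequality gives $u_*/(2\nu)\le1/4$ for large $t$. Averaging over $x\in[\frac12,1]$ and using Markov's inequality,
$$
2\int_{1/2}^1\mathbb E_0\Lambda\big(2\nu(Y-x)\big)\,dx\le\frac{Q_0(Y\ge1/4)}\nu\le\frac{16\,\mathsf{MSE}}\nu=\frac12 .
$$
Hence $\mathsf{MAE}\ge J/(2\nu)=J/(64\,\mathsf{MSE})$. ∎

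By Theorem III.1, CAP has $\mathsf{MSE}=O(e^{-t/2})$ and $\mathsf{MAE}=O(te^{-t/2})$. So its squared error is order-optimal, and its absolute error is order-optimal among mechanisms with that property. Conversely, a mechanism whose absolute error is within a constant of the floor has squared error $\Omega(\sqrt t)$ times the optimum.

## VI. The OPT-CONSENSUS Algorithm

The proof of Theorem V.1 suggests leaving the density $\sigma g$ at locations far from the data. We choose the parameters of CONSENSUS to do so.

Extend the function $g$ of Lemma V.1 continuously to $[-\zeta,1+\zeta]$ by constants, and let $Z$ be its integral over this interval. OPT-CONSENSUS has three steps.

1. Round the user means as in Lemma III.1.
2. Run CONSENSUS with $b=\sigma Z$ and with $G$ of density $g/Z$.
3. Project the output onto $[0,1]$.

Since $b=\Theta(\sqrt t\,e^{-t/2})$, we have $\delta=O(1/t)$. So (3) holds for large $t$, and the algorithm is user-level $\varepsilon$-DP by Theorem III.2.

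**Theorem VI.1.** With these parameters, CONSENSUS satisfies $\mathbb E_x|Y-x|\le(1+O(\zeta))\kappa\sigma$ for every $x\in[0,1]$. Consequently, the MAE of OPT-CONSENSUS on i.i.d. data is at most $(1+O(\zeta))\kappa\sigma+2\sqrt{\omega_\lambda}$.

*Proof.* Let $u(r)=G([x-r,x+r])$. We split $\mathbb E_x|Y-x|=\int_0^\infty Q_x(|Y-x|>r)\,dr$ at $r=\zeta$.

For $r\ge\zeta$ we have $u(r)=\Omega(\zeta)$, which exceeds $\delta$ for large $t$. By Theorem III.2, this range contributes
$$
\int_\zeta^\infty b(1-u(r))\,dr\le\sigma\int_{-\zeta}^{1+\zeta}|y-x|\,g(y)\,dy=\sigma\big(V_g(x)+O(\zeta)\big).
$$

For $r\le\zeta$ we have $bu(r)\ge cr$, where
$$
c=2\sigma\min_{|y-x|\le\zeta}g(y)=2\sigma g(x)(1+O(\zeta)).
$$
Note that $\ln(c\zeta)=-t/2+O(\ln t)$. By Theorem III.2 and Lemma II.1(b), this range contributes at most
$$
\frac1c\int_0^{c\zeta}\phi_L+15b\zeta=\sigma\Big(\frac1{g(x)}+O(\zeta)\Big).
$$

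Adding the two contributions and using $V_g+1/g\equiv\kappa$ proves the first claim. The second follows from the proof of Lemma III.1. ∎

Together with Theorem V.1, this completes the proof of Theorem IV.1.

## VII. Conclusion

We determined the least mean absolute error that user-level DP permits under sample scaling, including its leading constant as $\varepsilon L$ grows, and gave an algorithm that attains it. We showed that absolute and squared error call for different mechanisms, and we found the floor for several HATs up to absolute constants. The floor is relevant when the spread of the user means is comparable to $e^{-\varepsilon L/2}$ or smaller. It therefore concerns sparsely served HATs and small privacy budgets, and it is negligible for the 217-bus HAT at the budgets tested in [3].

Two questions remain. Our bound for OPT-CONSENSUS reaches the floor once $\lambda m_\star\gg\sigma^{-4}\ln L$, whereas CAP comes within a factor $O(\sqrt t)$ of it with roughly the square root of that many samples. We do not know whether one algorithm can achieve both. It would also be interesting to find the floor when different HATs are served by different, overlapping sets of users.

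## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[2] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, and A. T. Suresh, "Learning with user-level privacy," in *Proc. NeurIPS*, 2021.

[3] V. A. Rameshwar, A. Tandon, P. Gupta, A. V. Singh, N. Chakraborty, and A. Sharma, "Mean estimation with user-level privacy for spatio-temporal IoT datasets," arXiv:2401.15906, 2024.

[4] K. Amin, A. Kulesza, A. Muñoz, and S. Vassilvitskii, "Bounding user contributions: A bias-variance trade-off in differential privacy," in *Proc. ICML*, 2019.

[5] S. Agarwal, G. Kamath, M. Majid, A. Mouzakis, R. Silver, and J. Ullman, "Private mean estimation with person-level differential privacy," arXiv:2405.20405, 2024.

[6] A. Kent, T. B. Berrett, and Y. Yu, "Rate optimality and phase transition for user-level local differential privacy," arXiv:2405.11923, 2024.

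[7] R. Cummings, V. Feldman, A. McMillan, and K. Talwar, "Mean estimation with user-level privacy under data heterogeneity," in *Proc. NeurIPS*, 2022.

[8] V. A. Rameshwar and A. Tandon, "Bounding user contributions for user-level differentially private mean estimation," arXiv:2502.04749, 2025.

[9] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[10] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *Proc. STOC*, 2007.

[11] R. Hladík and J. Tětek, "Smooth sensitivity revisited: Towards optimality," arXiv:2407.05067, 2024.

[12] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," arXiv:1810.12518, 2018.

[13] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. Ser. B*, vol. 84, no. 1, 2022.

[14] Y. Gu, Z. Zhou, O. Günlü, R. G. L. D'Oliveira, P. Sadeghi, M. Médard, and R. F. Schaefer, "Generalized rainbow differential privacy," arXiv:2309.05871, 2023.

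[15] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.
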